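\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SPD}{\mathit{SPD}}
\newcommand{\Sym}{\mathit{Sym}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}

\title[Global invertibility of Fr\'echet maps on SPD matrices]{Global invertibility of Fr\'echet maps on SPD matrices: The optimal number of reference points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Fr\'echet map represents a point of a manifold by its distances to $\ell$ reference points. On the manifold $\SPD(n)$ of symmetric positive definite matrices, of dimension $m=n(n+1)/2$, Shi, Charon, Mang, Labate and Azencott proved that almost every choice of $\ell\ge 2m$ reference points makes this map locally invertible. We show that $m+1$ reference points, subject to an explicit open condition, make it a global embedding. No smaller number does so. The inverse is Lipschitz in logarithmic coordinates and is computed by a globally convergent iteration. We also determine what generic reference points achieve: for every $n\geq2$, local invertibility holds for almost all choices exactly when $\ell\ge2m$, and injectivity exactly when $\ell\ge 2m+1$. The embedding theorem rests on a dimension-free comparison of the affine-invariant and log-Euclidean distances, and it extends to all symmetric Cartan--Hadamard manifolds.
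\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Covariance and correlation matrices are commonly treated as points of $\SPD(n)$, the manifold of $n\times n$ symmetric positive definite ({\bf SPD}) matrices with its affine-invariant distance $d$. Means are expensive to compute in this geometry, and so is $k$-means clustering. Shi, Charon, Mang, Labate and Azencott \cite{shi2025} proposed to cluster instead the images of the data under the squared \emph{Fr\'echet map}
\begin{equation}\label{eq:F}
F(P)=\big(d(R_1,P)^2,\ldots,d(R_\ell,P)^2\big)\in\R^\ell ,
\end{equation}
where $R_1,\ldots,R_\ell$ are fixed reference points. The cost of evaluating $F$ is proportional to $\ell$. It is therefore natural to ask how small $\ell$ can be if $F$ is to lose no information.

In $\R^m$, any $m+1$ affinely independent reference points give an embedding, and any $m$ affinely independent points give a diffeomorphism on each of two halfspaces \cite[Theorem 1]{shi2025}. For $\SPD(n)$, with $m=n(n+1)/2$, the corresponding result of \cite{shi2025} is their Theorem 5: \emph{if $\ell\ge 2m$, then $F$ is an immersion (that is, locally invertible everywhere) for almost all reference points.} Three questions are left open there. The first is whether this remains true for $m+1\le \ell<2m$. The second is how to choose reference points that make $F$ globally injective, and how then to describe its image and inverse. The third is whether $m$ generic reference points of equal determinant give an immersion on two halfspaces.

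This paper answers the first and third questions in the negative. For the second, it gives a sufficient condition that is met with the smallest possible number of reference points.

\subsection{Contributions}

Our main result lowers the number of reference points from $2m$ to $m+1$ and replaces local by global invertibility, with an explicit geometric condition in place of genericity.
\begin{itemize}
\item We prove that $X\mapsto d(e^A,e^X)^2-\|X-A\|^2$ is Lipschitz on the whole space of symmetric matrices. The constant is independent of $n$ and is quadratic in $\|A\|$ for small $A$ (Theorem \ref{thm:defect}).
\item We deduce that $F$ is a proper embedding for an explicit nonempty open set of $(m+1)$-tuples. We describe its image and give a stable inversion algorithm (Theorem \ref{thm:main}).
\item For an explicit open set of $m$-tuples of equal determinant, we show that $F$ is a diffeomorphism on each of two halfspaces (Theorem \ref{thm:fold}). This behavior is not generic (Proposition \ref{prop:nongeneric}).
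\item We show that genericity cannot be kept. For every $n\geq 2$, there are open sets of $(2m-1)$-tuples for which $F$ is not an immersion, and of $2m$-tuples for which it is not injective (Theorem \ref{thm:generic}).
\item We extend the embedding theorem to every symmetric Cartan--Hadamard manifold (Theorem \ref{thm:symmetric}).
\end{itemize}
Together with \cite[Theorem 5]{shi2025} and the standard facts in Proposition \ref{prop:standard}, this gives {\bf the exact number of reference points needed on $\SPD(n)$} for all $n\ge2$:
\begin{center}
\begin{tabular}{lcc}
\toprule
 & for some tuple & for almost every tuple\\
\midrule
$F$ is an immersion & $m+1$ & $2m$\\
$F$ is injective, or an embedding & $m+1$ & $2m+1$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Limitations}
\begin{itemize}
\item Our condition is sufficient, and we do not characterize all injective configurations. It keeps the reference points close to one another, up to scalar factors. In our explicit example they lie within distance $m^{-1/2}$ of a base point. The data points are unrestricted.
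\item The paper is theoretical and concerns invertibility. We do not claim that these reference points are the best ones for clustering.
\end{itemize}

\subsection{Related Work}

The least $\ell$ for which some Fr\'echet map is injective is the \emph{metric dimension} of the space, a notion due to Blumenthal \cite{blumenthal}. It equals $m+1$ for Euclidean, spherical and hyperbolic $m$-space; see Bau and Beardon \cite{bau}, and \cite{beardon,heydarpour} for extensions. The argument there uses the fact that bisectors are hyperplanes, which fails in $\SPD(n)$. We keep the bisector point of view and show that bisectors are uniformly close to hyperplanes near the reference points. We are not aware of an earlier determination of the metric dimension of $\SPD(n)$ for general $n$.

Lassas and Saksala \cite{lassas} and Ivanov \cite{ivanov} represent points of a general Riemannian manifold by their distance differences to all points of an open set. Finite configurations appear in the theory of Riemannian simplices of Dyer, Vegter and Wintraecken \cite{dyer} and of von Deylen, Glickenstein and Wardetzky \cite{deylen}, and in Pennec's barycentric subspaces \cite{pennec}. The idea that the thickness of a simplex should dominate a second-order curvature error comes from \cite{deylen,dyer}, where it is used inside a small ball. The difficulty here is to make one finite configuration work for points arbitrarily far away.

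The log-Euclidean distance \cite{arsigny} is a lower bound for $d$ \cite[Theorem 6.1.4]{bhatia}. Reverse inequalities, such as that of Sharon and Wendland \cite{sharon}, have constants that depend on the condition numbers of both matrices. Our estimate controls the variation of the difference of the squared distances, with a constant that depends on the reference point alone.

\subsection{Layout}

Section \ref{s:background} collects two standard facts and a Euclidean perturbation argument. Section \ref{s:spd} contains the results on $\SPD(n)$, and Section \ref{s:symmetric} treats other symmetric spaces. Section \ref{s:conclusion} lists remaining questions. The proofs of the two negative results are in the appendices.

\section{Background and general framework}\label{s:background}

\subsection{Fr\'echet maps on Cartan--Hadamard manifolds}

Let $\M$ be a Cartan--Hadamard manifold of dimension $m\geq1$. It is diffeomorphic to $\R^m$, the function $d^2$ is smooth, and the gradient of $d(\cdot,P)^2$ at $R$ is $-2\log_RP$. We define $F$ by \eqref{eq:F}. The following facts are standard, the second being Whitney's dimension count.

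\begin{proposition}\label{prop:standard}
If $\ell\le m$, then $F$ is neither injective nor an immersion. If $\ell\ge 2m+1$, then $F$ is injective for almost all reference points.
\end{proposition}

\begin{proof}
For the first claim we may assume $\ell=m$, by repeating reference points. If $F$ were injective or an immersion, its image would be open in $\R^m$, by invariance of domain or by the inverse function theorem. The image is also closed, because $F$ is proper. It would thus be all of $\R^m$, whereas the components of $F$ are nonnegative.

For the second claim, let $P\ne Q$. The gradient in $R$ of $d(R,P)^2-d(R,Q)^2$ is $2(\log_RQ-\log_RP)\neq0$. Hence the points $(P,Q,R_1,\ldots,R_\ell)$ with $P\ne Q$ and $F(P)=F(Q)$ form a manifold of dimension $2m+\ell m-\ell<\ell m$. Its projection to $\M^\ell$ has measure zero.
\end{proof}

\subsection{Thick configurations in Euclidean space}

Let $\E$ be a Euclidean space of dimension $k\ge1$, and write $\one=(1,\ldots,1)\in\R^\ell$. We use a quantitative form of the requirement that $\ell$ points affinely span $\E$.

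\begin{definition}\label{def:thick}
Points $A_1,\ldots,A_\ell\in\E$ with radii $\omega_1,\ldots,\omega_\ell\ge0$ form a \emph{thick} configuration if no affine hyperplane meets all the closed balls $\overline B(A_i,\omega_i)$. Equivalently, the margin
\[
\gamma=\min_{\|H\|=1,\ c\in\R}\ \max_{1\le i\le \ell}\big(|\ip{A_i}{H}-c|-\omega_i\big)
\]
is positive.
\end{definition}

The margin depends continuously on the points and radii. If a thick configuration has $\ell=k+1$ points, they are affinely independent, so $(H,c)\mapsto(\ip{A_i}{H}-c)_i$ is an isomorphism from $\E\times\R$ to $\R^\ell$. In that case we define a linear map $L:\R^\ell\to\E$, with kernel $\R\one$, and a number $\kappa$ by
\begin{equation}\label{eq:L}
L\big((\ip{A_i}{H}-c)_i\big)=H,\qquad \kappa=\max\{\|L\xi\|:\ |\xi_i|\le\omega_i\text{ for all }i\}.
\end{equation}

\begin{proposition}\label{prop:thick}
Consider a thick configuration, and let $G:\E\to\R^\ell$ have components $G_i(X)=\|X-A_i\|^2+E_i(X)$, where $E_i$ is smooth and $2\omega_i$-Lipschitz.
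\begin{enumerate}
\item For all $X,Z\in\E$, one has $\|G(X)-G(Z)\|_\infty\ge2\gamma\|X-Z\|$. In particular, $G$ is a proper smooth embedding.
\item If $\ell=k+1$, then $\kappa<1$, the map $X\mapsto X+\frac12LG(X)$ is $\kappa$-Lipschitz, and $LG$ is a diffeomorphism of $\E$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $X\ne Z$, set $H=(X-Z)/\|X-Z\|$ and $c=(\|X\|^2-\|Z\|^2)/(2\|X-Z\|)$. Then
\[
G_i(X)-G_i(Z)=-2\|X-Z\|\big(\ip{A_i}{H}-c\big)+E_i(X)-E_i(Z).
\]
This gives the inequality in (1), which implies that $G$ is proper, injective and an immersion.

Now let $\ell=k+1$. If $\kappa\ge1$, then by scaling there is $\xi$ with $|\xi_i|\le\omega_i$ and $\|L\xi\|=1$. Writing $\xi_i=\ip{A_i}{H}-c$ with $H=L\xi$ gives $\gamma\le0$, a contradiction. Next, put $E=(E_i)_i$. By \eqref{eq:L},
\[
X+\tfrac12LG(X)=\tfrac12L\big((\|A_i\|^2)_i\big)+\tfrac12LE(X).
\]
This map is $\kappa$-Lipschitz, because $\frac12|E_i(X)-E_i(Z)|\le\omega_i\|X-Z\|$. Thus $-\frac12LG$ differs from the identity by a smooth contraction. It is bijective by the contraction principle, and its differential is everywhere invertible.
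\end{proof}

\section{SPD matrices}\label{s:spd}

\subsection{The Riemannian structure in logarithmic coordinates}

Matrices carry the Frobenius inner product $\ip AB=\Tr(A^\T B)$ and its norm $\|\cdot\|$. We write $\Sym(n)$ for the symmetric matrices and $\Sym_0(n)$ for those of trace zero. The traceless part of $A$ is $A^\circ=A-\frac1n(\Tr A)\Id$. From now on $m=n(n+1)/2$, except in Section \ref{s:symmetric}.

We recall some classical facts; see \cite[Chapter 6]{bhatia}. The matrix exponential is a real analytic diffeomorphism from $\Sym(n)$ to $\SPD(n)$. The distance is $d(R,P)=\|\log(R^{-1/2}PR^{-1/2})\|$, and the congruences $P\mapsto gPg^\T$ are isometries. For $s\in\R$, the distance formula gives
\begin{equation}\label{eq:scaling}
d(R,e^sP)^2=d(R,P)^2+2s(\log\det P-\log\det R)+ns^2.
\end{equation}
We use the three functions
\[
S(x)=\frac{\sinh(x/2)}{x/2},\qquad \varphi(x)=\frac x2\coth\frac x2,\qquad \omega(a)=e^a-1-a,
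\]
with $S(0)=\varphi(0)=1$. In an orthonormal eigenbasis of $X\in\Sym(n)$, with eigenvalues $x_i$,
\begin{equation}\label{eq:dexp}
\big(D\exp(X)\cdot U\big)_{ij}=e^{(x_i+x_j)/2}S(x_i-x_j)\,U_{ij}.
\end{equation}
The operator $\ad_X=[X,\cdot\,]$ is self-adjoint on $\R^{n\times n}$, and in the same basis $(\varphi(\ad_X)A)_{ij}=\varphi(x_i-x_j)A_{ij}$.

For $A,X\in\Sym(n)$, let $Y_t=Y_t(X)=\log(e^{-tA/2}e^Xe^{-tA/2})$, so that $Y_0=X$ and $\|Y_t\|=d(e^{tA},e^X)$. We have $\frac{d}{dt}e^{Y_t}=-\frac12(Ae^{Y_t}+e^{Y_t}A)$. Comparing with \eqref{eq:dexp} in an eigenbasis of $Y_t$, and using $\varphi(\ad_Y)Y=Y$, we get
\begin{equation}\label{eq:flow}
\frac{d}{dt}Y_t=-\varphi(\ad_{Y_t})A,\qquad \frac d{dt}\|Y_t\|^2=-2\ip{Y_t}A.
\end{equation}
In particular, we recover the well-known expansion
\begin{equation}\label{eq:taylor}
d(e^{tA},e^X)^2=\|X\|^2-2t\ip AX+t^2\ip A{\varphi(\ad_X)A}+O(t^3).
\end{equation}

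\subsection{A global comparison with the log-Euclidean distance}

The differential \eqref{eq:dexp} can grow exponentially with $X$. The vector field in \eqref{eq:flow}, however, is globally Lipschitz, with a constant independent of $n$.

\begin{lemma}\label{lem:lip}
For all $A,X,Z\in\Sym(n)$, one has $\|\varphi(\ad_X)A-\varphi(\ad_Z)A\|\le\|A\|\,\|X-Z\|$.
\end{lemma}

\begin{proof}
For $u>0$ we have $2\varphi'(2u)=(\sinh u\cosh u-u)/\sinh^2u$. This lies in $[0,1]$, because $\sinh u\cosh u-\sinh^2u=(1-e^{-2u})/2\le u$. Since $\varphi$ is even, it is $\frac12$-Lipschitz.

Let $(u_j)$ and $(v_k)$ be orthonormal eigenbases of $X$ and $Z$, with eigenvalues $x_j$ and $z_k$. For any function $g$, we have $u_j^\T(g(X)-g(Z))v_k=(g(x_j)-g(z_k))u_j^\T v_k$. Summing squares gives the known inequality \cite{kittaneh}
\begin{equation}\label{eq:HS}
\|g(X)-g(Z)\|\le\tfrac12\|X-Z\|\quad\text{whenever $g$ is $\tfrac12$-Lipschitz.}
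\end{equation}
Introduce the intermediate matrix $C=\sum_{j,k}\varphi(z_k-x_j)\,v_kv_k^\T Au_ju_j^\T$. Then
\begin{align*}
\big(\varphi(\ad_X)A-C\big)u_j&=\big(\varphi(X-x_j\Id)-\varphi(Z-x_j\Id)\big)Au_j,\\
v_k^\T\big(C-\varphi(\ad_Z)A\big)&=v_k^\T A\big(\varphi(z_k\Id-X)-\varphi(z_k\Id-Z)\big).
\end{align*}
By \eqref{eq:HS}, these vectors have lengths at most $\frac12\|X-Z\|\,\|Au_j\|$ and $\frac12\|X-Z\|\,\|Av_k\|$. Summing squares over $j$ and over $k$ shows that both $\varphi(\ad_X)A-C$ and $C-\varphi(\ad_Z)A$ have norm at most $\frac12\|A\|\,\|X-Z\|$.
\end{proof}

\begin{theorem}\label{thm:defect}
For $A\in\Sym(n)$, let $E_A(X)=d(e^A,e^X)^2-\|X-A\|^2$. Then
\[
|E_A(X)-E_A(Z)|\le 2\,\omega(\|A^\circ\|)\,\|X-Z\|\qquad\text{for all }X,Z\in\Sym(n).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:scaling}, replacing $A$ with $A+s\Id$ adds $2s\Tr(A-X)+ns^2$ to both $d(e^A,e^X)^2$ and $\|X-A\|^2$. Hence $E_A=E_{A^\circ}$, and we may assume $A=A^\circ$. Set $a=\|A\|$. Integrating the second identity in \eqref{eq:flow} gives
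\[
E_A(X)=-a^2-2\int_0^1\ip{Y_t(X)-X}{A}\,dt .
\]
Let $\Delta_t=Y_t(X)-Y_t(Z)$. By \eqref{eq:flow} and Lemma \ref{lem:lip}, $\|\frac{d}{dt}\Delta_t\|\le a\|\Delta_t\|$. Gr\"onwall's inequality yields $\|\Delta_t\|\le e^{at}\|\Delta_0\|$ for $t\geq0$, and hence $\|\Delta_t-\Delta_0\|\le(e^{at}-1)\|\Delta_0\|$. Therefore
\[
|E_A(X)-E_A(Z)|\le2a\int_0^1\|\Delta_t-\Delta_0\|\,dt\le2(e^a-1-a)\|X-Z\|.\qedhere
\]
\end{proof}

\begin{remark}
For $n\ge2$ and small $A$, the constant is optimal up to a factor $\sqrt2$. Take $A=t(e_1e_2^\T+e_2e_1^\T)/\sqrt2$ and $X=x(e_1e_1^\T-e_2e_2^\T)/\sqrt2$. Then $E_A(0)=0$, and \eqref{eq:taylor} gives $E_A(X)=t^2(\varphi(\sqrt2x)-1)+O(t^3)$. Letting $t\to0$ and then $x\to\infty$ shows that $\liminf_{t\to0}\operatorname{Lip}(E_A)/t^2\ge1/\sqrt2$, whereas $2\omega(t)/t^2\to1$.
\end{remark}

\subsection{Global invertibility of $F$}

We call reference points $R_1,\ldots,R_\ell\in\SPD(n)$ \emph{thick} if the points and radii
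\begin{equation}\label{eq:radii}
A_i=\log R_i,\qquad\omega_i=\omega(\|A_i^\circ\|)
\end{equation}
form a thick configuration in $\Sym(n)$. The quantities $\gamma$, $L$ and $\kappa$ refer to this configuration. We use $\Id$ as the base point only for convenience, since a congruence moves it to any other point of $\SPD(n)$. We can now state the main result.

\begin{theorem}\label{thm:main}
The least number of reference points for which a Fr\'echet map on $\SPD(n)$ can be an immersion, injective, or an embedding is in each case $m+1$. More precisely:
\begin{enumerate}
\item If $R_1,\ldots,R_\ell$ are thick, then $F$ is a proper smooth embedding, and
\[
\|F(P)-F(Q)\|_\infty\ge2\gamma\,\|\log P-\log Q\|\qquad\text{for all }P,Q\in\SPD(n).
\]
\item If moreover $\ell=m+1$, then the image of $F$ is an entire smooth graph in the direction $\one$. For each $y\in\R^{m+1}$ there is a unique $X(y)\in\Sym(n)$ with $F(e^{X(y)})-y\in\R\one$. From any starting point $X_0$, the iteration
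\begin{equation}\label{eq:iter}
X_{j+1}=X_j+\tfrac12L\big(F(e^{X_j})-y\big)
\end{equation}
satisfies $\|X_j-X(y)\|\le\kappa^j\|X_0-X(y)\|$, where $\kappa<1$. For all $P\in\SPD(n)$,
\[
\|X(y)-\log P\|\le\frac{\|L(y-F(P))\|}{2(1-\kappa)} .
\]
\item Thick tuples form an open set. If $B_1,\ldots,B_\ell$ affinely span $\Sym(n)$, then $e^{tB_1},\ldots,e^{tB_\ell}$ are thick for all sufficiently small $t>0$.
\item If $B_1,\ldots,B_m$ is an orthonormal basis of $\Sym(n)$ and $0<t\le m^{-1/2}$, then the $m+1$ points $e^{tB_1},\ldots,e^{tB_m},\Id$ are thick, with
\[
L\xi=\frac1t\sum_{i=1}^m(\xi_i-\xi_{m+1})B_i,\qquad\kappa\le\frac34\,t\sqrt m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:defect}, Proposition \ref{prop:thick} applies to $G=F\circ\exp$. This proves (1).

If $\ell=m+1$, the same proposition shows that $LG$ is a diffeomorphism. Since $\ker L=\R\one$, this gives the graph property and defines $X(y)$. The right-hand side of \eqref{eq:iter} is a $\kappa$-contraction with fixed point $X(y)$. Finally, $\frac12\|LG(X)-LG(Z)\|\ge(1-\kappa)\|X-Z\|$. Taking $X=X(y)$ and $Z=\log P$ completes the proof of (2).

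Openness in (3) follows from the continuity of the margin. Let $\gamma_0>0$ be the margin of $B_1,\ldots,B_\ell$ with zero radii. The margin of $e^{tB_1},\ldots,e^{tB_\ell}$ is at least $t\gamma_0-\omega(t\max_i\|B_i\|)=t\gamma_0-O(t^2)$, which proves (3).

For (4), note that $\omega_{m+1}=0$ and $\omega_i\le\omega(t)\le(e-2)t^2\le\frac34t^2$, because $t\le1$. A hyperplane meeting all the balls must pass through $0$. Its unit normal $H$ satisfies $|\ip{B_i}H|\ge m^{-1/2}$ for some $i$. Its distance to $tB_i$ is then at least $tm^{-1/2}\ge t^2>\omega_i$, a contradiction. The formula for $L$ follows from \eqref{eq:L}, and it gives $\kappa\le\sqrt m\,\omega(t)/t\le\frac34t\sqrt m$.

Thus $m+1$ points suffice for an embedding. By Proposition \ref{prop:standard}, fewer points give neither an immersion nor an injective map.
\end{proof}

\begin{remark}
For the same reference points, the unsquared map $P\mapsto(d(R_i,P))_i$ is a homeomorphism onto its image, and an immersion away from the $R_i$. For $n\geq2$, the log-Euclidean distance in (1) cannot be replaced by $d$, whatever the reference points and the positive constant. Indeed, a ball of radius $\rho$ about $\Id$ contains exponentially many $1$-separated points, while its image in $\R^\ell$ has diameter $O(\rho^2)$.
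\end{remark}

\subsection{The case $\ell=m$}

Let $n\ge2$. Following \cite{shi2025}, we place $m$ reference points on the totally geodesic hypersurface $\SPD_r(n)=\{P:\det P=r\}$. Theorem 6 of \cite{shi2025} shows that $F$ is then an immersion off $\SPD_r(n)$, under an affine independence condition that has to be checked at every point of $\SPD_r(n)$. Thickness needs to be checked at one base point only, and it gives a global conclusion. Multiplication by a positive scalar is an isometry, so we take $r=1$.

\begin{theorem}\label{thm:fold}
Let $R_1,\ldots,R_m\in\SPD_1(n)$, and assume that \eqref{eq:radii} is a thick configuration in $\Sym_0(n)$. Then:
\begin{enumerate}
\item $DF(P)$ is singular if and only if $\det P=1$;
\item $F(P)=F(Q)$ if and only if $Q=P$ or $Q=(\det P)^{-2/n}P$;
\item $F$ maps each of the halfspaces $\{\det P>1\}$ and $\{\det P<1\}$ diffeomorphically onto $\{F(P)+u\one:\ P\in\SPD_1(n),\ u>0\}$.
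\end{enumerate}
The assumption holds for $e^{tB_1},\ldots,e^{tB_{m-1}},\Id$ whenever $(B_i)$ is an orthonormal basis of $\Sym_0(n)$ and $0<t\le(m-1)^{-1/2}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:defect} and Proposition \ref{prop:thick}(2) with $\E=\Sym_0(n)$, which has dimension $m-1$. They show that $F$ induces a diffeomorphism from $\SPD_1(n)$ to $\R^m/\R\one$. Hence $\Xi(P,u)=F(P)+u\one$ is a diffeomorphism from $\SPD_1(n)\times\R$ to $\R^m$. The map $(P,s)\mapsto e^sP$ is a diffeomorphism from $\SPD_1(n)\times\R$ to $\SPD(n)$, and \eqref{eq:scaling} gives
\begin{equation}\label{eq:fold}
F(e^sP)=F(P)+ns^2\one=\Xi(P,ns^2).
\end{equation}
In these global coordinates $F$ is the fold $(P,s)\mapsto(P,ns^2)$, and (1)--(3) follow. The last statement is proved exactly as in Theorem \ref{thm:main}(4).
\end{proof}

The next result, proved in Appendix \ref{app:nongeneric}, shows that the condition in \cite[Theorem 6]{shi2025} is not generic.

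\begin{proposition}\label{prop:nongeneric}
For every $n\ge2$, there is a nonempty open set of tuples in $\SPD_1(n)^m$ for each of which $DF$ is singular along an entire geodesic $\{e^sP:s\in\R\}$. For these tuples, $F$ is an immersion on neither halfspace.
\end{proposition}

\subsection{Generic reference points}

We now show that thickness in Theorem \ref{thm:main} cannot be replaced by any condition of full measure, even when the reference points are confined to a small ball.

\begin{theorem}\label{thm:generic}
Let $n\ge2$, and let $\Omega\subset\SPD(n)$ be nonempty and open.
\begin{enumerate}
\item If $\ell\le2m-1$, then $\Omega^\ell$ contains a nonempty open set of tuples for which $F$ is not an immersion on $\SPD(n)$.
\item If $\ell\le2m$, then $\Omega^\ell$ contains a nonempty open set of tuples for which $F$ is not injective on $\SPD(n)$.
\end{enumerate}
Consequently, $F$ is an immersion for almost all reference points if and only if $\ell\ge2m$. It is injective, or an embedding, for almost all reference points if and only if $\ell\ge2m+1$.
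\end{theorem}

Parts (1) and (2) are proved in Appendix \ref{app:generic}. The consequence follows from them, \cite[Theorem 5]{shi2025}, Proposition \ref{prop:standard}, and the properness of $F$. The contrast with $\R^m$ comes from the size of the family of bisectors. Euclidean bisectors depend on only $m$ parameters, whereas the proof shows that those of $\SPD(n)$ depend on all $2m$ parameters of the pair of points.

\begin{remark}
Let $n\geq2$ and $m+1\le\ell\le2m$. Draw $R_i=e^{tB_i}$, where the $B_i$ are independent standard Gaussian vectors in $\Sym(n)$. By Theorem \ref{thm:main}(3), the probability that $F$ is an embedding tends to $1$ as $t\to0$. By Theorem \ref{thm:generic}, it is less than $1$ for every $t>0$.
\end{remark}

\section{Other symmetric spaces}\label{s:symmetric}

Theorem \ref{thm:defect} passes to totally geodesic submanifolds and to products. This covers, for instance, complex hyperbolic spaces, Siegel spaces and Hermitian positive definite matrices.

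\begin{theorem}\label{thm:symmetric}
Let $\M$ be a symmetric Cartan--Hadamard manifold of dimension $m\ge1$, and let $o\in\M$. There is $\lambda>0$ such that the conclusions of Proposition \ref{prop:thick} hold for $G=F\circ\exp_o$ whenever the points $A_i=\log_oR_i$, with radii $\omega(\lambda\|A_i\|)/\lambda$, form a thick configuration in $T_o\M$. In particular, $F$ is a proper embedding for a nonempty open set of $(m+1)$-tuples, and $\M$ has metric dimension $m+1$.
\end{theorem}

\begin{proof}
We use two classical facts \cite[Chapter 2]{eberlein}. First, $\M$ is a Riemannian product $\R^k\times\M_1\times\cdots\times\M_q$, with each $\M_j$ irreducible and of noncompact type. Second, after its distance is multiplied by a suitable $\lambda_j>0$, each $\M_j$ is isometric to a complete totally geodesic submanifold of some $\SPD(n_j)$. Such a submanifold is convex, so its distance is the ambient one. By a congruence, we may send the $j$-th component of $o$ to $\Id$. Choose $\lambda>0$ with $\lambda\ge\lambda_j$ for all $j$.

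For $A\in T_o\M$, the function $X\mapsto d(\exp_oA,\exp_oX)^2-\|X-A\|^2$ is a sum over the factors, and the Euclidean factor contributes zero. Let $a_j$ be the norm of the component of $A$ tangent to $\M_j$. By Theorem \ref{thm:defect} and rescaling, the Lipschitz constant of the sum is at most
\[
2\sum_{j}\frac{\omega(\lambda_ja_j)}{\lambda_j}=2\sum_{p\ge2}\frac1{p!}\sum_j\lambda_j^{p-1}a_j^p\le\frac{2\,\omega(\lambda\|A\|)}{\lambda}.
\]
So Proposition \ref{prop:thick} applies. Thick $(m+1)$-tuples exist and form an open set, as in Theorem \ref{thm:main}(3). Proposition \ref{prop:standard} gives the lower bound on the metric dimension.
\end{proof}

\section{Conclusion and future perspectives}\label{s:conclusion}

With well-placed reference points, the Euclidean invertibility theorem for Fr\'echet maps holds on $\SPD(n)$ with the same numbers: $m+1$ points give an embedding, and $m$ points give a fold. A guarantee for almost all reference points requires about twice as many. Two questions remain. We do not know whether, for every $n$, there are injective configurations of $m+1$ points with arbitrarily large mutual distances. It would also be useful for clustering to know which geodesic balls have convex images under the maps of Theorem \ref{thm:fold}.

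\appendix

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

We construct degenerate configurations that persist under perturbation, using the following form of the implicit function theorem.

\begin{lemma}\label{lem:persist}
Let $\Theta$ be an open subset of a Euclidean space, $N$ a manifold, and $h:\Theta\times N\to\R$ a smooth function. Suppose that $h(\theta_0,\cdot)$ vanishes on a set $\Sigma\subset N$, and let
\[
K=\{\vartheta:\ D_\theta h(\theta_0,R)\cdot\vartheta=0\text{ for all }R\in\Sigma\}.
\]
If $\ell\le\operatorname{codim}K$, then there is a nonempty open set of tuples $(R_1,\ldots,R_\ell)\in N^\ell$ for which the equations $h(\theta,R_i)=0$, $1\le i\le\ell$, have a common solution $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The linear forms $D_\theta h(\theta_0,R)$, $R\in\Sigma$, span the annihilator of $K$. Choose $\ell$ points of $\Sigma$ whose forms are linearly independent. At this tuple, the map $\theta\mapsto(h(\theta,R_i))_i$ vanishes at $\theta_0$ and is a submersion there. By the implicit function theorem, it has a zero for all nearby tuples.
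\end{proof}

By homogeneity, we may assume that $\Id\in\Omega$. We take $N=\Omega$. Fix a diagonal matrix $V$ with distinct diagonal entries $v_1,\ldots,v_n$ and $\Tr V\neq0$. For $i\ne j$, write $B_{ij}=(e_ie_j^\T+e_je_i^\T)/\sqrt2$.

\vskip1ex
$\bullet$ \textbf{Failure of local invertibility:} let $\Theta=\Sym(n)\times(\Sym(n)\setminus\{0\})$, let $\theta_0=(0,V)$, and set
\begin{equation}\label{eq:h1}
h((X,H),R)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}d(R,e^{X+\epsilon H})^2 .
\end{equation}
A common solution $(X,H)$ gives a nonzero vector in the kernel of $DF(e^X)$. By \eqref{eq:taylor}, the function $X\mapsto d(e^W,e^X)^2$ has gradient $-2W$ and Hessian $2\varphi(\ad_W)$ at $X=0$. Hence
\begin{equation}\label{eq:Dh}
h(\theta_0,e^W)=-2\ip VW,\qquad D_\theta h(\theta_0,e^W)\cdot(U,Z)=2\ip V{\varphi(\ad_W)U}-2\ip ZW .
\end{equation}
Let $\Sigma=\{e^W\in\Omega:W\perp V\}$, and let $(U,Z)\in K$. Replace $W$ by $tW$ in \eqref{eq:Dh} and expand in $t$, using $\varphi(x)=1+x^2/12+O(x^4)$. The terms of orders $0$, $1$ and $2$ give
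\[
\ip VU=0,\qquad\ip ZW=0,\qquad q(W):=\ip{[W,V]}{[W,U]}=0\qquad\text{for all }W\perp V.
\]
In particular $Z\in\R V$. Adding a multiple of $\Id$ to $W$ does not change $q(W)$, and $V^\perp+\R\Id=\Sym(n)$ because $\Tr V\ne0$. So $q$ vanishes on all of $\Sym(n)$.

From $0=q(U+V)=-\|[U,V]\|^2$ we see that $U$ is diagonal. Then $0=q(B_{ij})=(v_i-v_j)(U_{ii}-U_{jj})$ shows that $U$ is a multiple of $\Id$, and $\ip VU=0$ forces $U=0$. Thus $K=\R(0,V)$, which has codimension $2m-1$. Lemma \ref{lem:persist} proves (1).

\vskip1ex
$\bullet$ \textbf{Failure of injectivity:} let $\Theta=\{(X,Z)\in\Sym(n)^2:X\ne Z\}$, let $\theta_0=(V,-V)$, and set
\[
h((X,Z),R)=d(e^X,R)^2-d(e^Z,R)^2.
\]
A common solution gives $F(e^X)=F(e^Z)$. Put $b=h(\theta_0,\cdot)$ and $\Sigma=\{R\in\Omega:b(R)=0\}$, and note that $\Id\in\Sigma$. By Lemma \ref{lem:persist}, it suffices to show that $K=\{0\}$. Let $(U,U')\in K$, and put $\dot b(R)=D_\theta h(\theta_0,R)\cdot(U,U')$. Both $b$ and $\dot b$ are defined and real analytic on all of $\SPD(n)$.

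\emph{Step 1: $\dot b$ is a multiple of $b$.} By \eqref{eq:scaling}, $h((X,Z),e^sR)=h((X,Z),R)-2s\Tr(X-Z)$. Therefore
\[
b(e^sR)=b(R)-4s\Tr V,\qquad \dot b(e^sR)=\dot b(R)-2s\Tr(U-U').
\]
With $c=\Tr(U-U')/(2\Tr V)$, the function $\dot b-cb$ is invariant under $R\mapsto e^sR$. It also vanishes on $\Sigma$. If $R$ is close to $\Id$ and $s=b(R)/(4\Tr V)$, then $e^sR\in\Sigma$. Hence $\dot b-cb$ vanishes near $\Id$, and by analyticity
\begin{equation}\label{eq:multiple}
\dot b=c\,b\quad\text{on }\SPD(n).
\end{equation}

\emph{Step 2: $U$ and $U'$ are diagonal.} Fix $i\ne j$ and set $\delta=v_i-v_j\neq0$. Let $W$ be diagonal, and set $w=W_{ii}-W_{jj}$, which can be any real number. We evaluate \eqref{eq:multiple} along the curve $R_\tau=e^{W/2}e^{\tau B_{ij}}e^{W/2}$. With $Y(X)=\log(e^{-W/2}e^Xe^{-W/2})$, formula \eqref{eq:taylor} gives
\begin{equation}\label{eq:curve}
d(e^X,R_\tau)^2=\|Y(X)\|^2-2\tau\ip{B_{ij}}{Y(X)}+\tau^2\ip{B_{ij}}{\varphi(\ad_{Y(X)})B_{ij}}+O(\tau^3).
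\end{equation}
The left-hand side is smooth in $(X,\tau)$, so we may differentiate the coefficients in $X$. For diagonal $X$ we have $Y(X)=X-W$, and \eqref{eq:dexp} gives
\[
\big(DY(X)\cdot U\big)_{ij}=\frac{S(x_i-x_j)}{S(x_i-x_j-w)}\,U_{ij}.
\]
Since $Y(\pm V)$ is diagonal, $b(R_\tau)$ has no term of order $\tau$. As $S$ is even and positive, the terms of order $\tau$ in \eqref{eq:multiple} yield
\[
\frac{U_{ij}}{S(\delta-w)}=\frac{U'_{ij}}{S(\delta+w)}\qquad\text{for all }w\in\R.
\]
Taking $w=\pm\delta$ gives $U'_{ij}=S(2\delta)U_{ij}$ and $U_{ij}=S(2\delta)U'_{ij}$. Since $S(2\delta)>1$, both entries vanish.

\emph{Step 3: $U=U'=0$.} Set $u=U_{ii}-U_{jj}$ and $u'=U'_{ii}-U'_{jj}$. For diagonal $X$, the coefficient of $\tau^2$ in \eqref{eq:curve} is $\varphi(x_i-x_j-w)$. By Step 2, the matrices $V+\epsilon U$ and $-V+\epsilon U'$ are diagonal. The terms of order $\tau^2$ in \eqref{eq:multiple} therefore give
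\[
u\,\varphi'(\delta-w)-u'\varphi'(-\delta-w)=c\,\big(\varphi(\delta-w)-\varphi(-\delta-w)\big)\qquad\text{for all }w\in\R.
\]
This identity extends meromorphically to $w\in\mathbb C$. The poles of $\varphi$ are simple and lie at the nonzero integer multiples of $2\pi\sqrt{-1}$. At $w=\delta-2\pi\sqrt{-1}$, the function $\varphi'(\delta-w)$ has a double pole and $\varphi(\delta-w)$ has a simple pole. The other two terms are regular there, because $\delta$ is real and nonzero. It follows that $u=0$, then that $c=0$, and then that $u'=0$.

This holds for all $i\ne j$, so $U$ and $U'$ are multiples of $\Id$. Since $c=0$, they have the same trace, say $U=U'=\mu\Id$. Finally, $0=\dot b(\Id)=2\ip V{U+U'}=4\mu\Tr V$, so $\mu=0$. Hence $K=\{0\}$, which has codimension $2m$. This proves (2). \qed

\section{Proof of Proposition \ref{prop:nongeneric}}\label{app:nongeneric}

Let $h$ be given by \eqref{eq:h1}. We apply Lemma \ref{lem:persist} to the function $h((X,H),R)-c$, with
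\[
N=\SPD_1(n),\qquad (X,H,c)\in\Theta=\Sym_0(n)\times(\Sym_0(n)\setminus\{0\})\times\R.
\]
Take $\theta_0=(0,V,0)$, where $V$ is now diagonal and traceless with $v_1\ne v_2$. Let $\Sigma=\{e^W:W\in\Sym_0(n),\ W\perp V\}$.

The variations $(\mu V,Z,c')$, with $\mu,c'\in\R$ and $Z\in\Sym_0(n)$, form a subspace of dimension $m+1$. By \eqref{eq:Dh}, such a variation lies in $K$ only if
\[
2\mu\ip V{\varphi(\ad_W)V}-2\ip ZW-c'=0\qquad\text{for all traceless }W\perp V.
\]
Along $W=tB_{12}$, the coefficient of $t^2$ is $\mu(v_1-v_2)^2/6$, so $\mu=0$. It follows that $c'=0$ and $Z\in\R V$. Thus $K$ meets this subspace in dimension at most $1$, and $\operatorname{codim}K\ge m$.

Lemma \ref{lem:persist} now provides a nonempty open set of tuples in $\SPD_1(n)^m$ with the following property: there are $P\in\SPD_1(n)$ and a nonzero vector $\eta$, tangent to $\SPD_1(n)$ at $P$, with $DF(P)\cdot\eta\in\R\one$. The identity $F(e^sP)=F(P)+ns^2\one$ from \eqref{eq:fold} holds for all reference points in $\SPD_1(n)$. In the coordinates $(P,s)$, it shows that $DF$ maps the plane spanned by $\eta$ and $\partial_s$ into the line $\R\one$, for every $s$. Hence $DF(e^sP)$ is singular for all $s\in\R$. \qed

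\end{document}
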